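# The price of post hoc contrasts in linear hypothesis testing for heteroscedastic multivariate functional data

Claude

*Autonomous unpublished manuscript*

**Abstract.** After a general linear hypothesis on multivariate functional data has been rejected, contrasts are often chosen by looking at the data. For the pointwise studentized test of Zhu (2023), we determine the multiplicity correction that this requires in the worst case over the covariance functions. We work in the Gaussian large-sample model, with $M$ time points, a fixed number of components and a fixed hypothesis matrix of rank $q\ge2$. Unlike Scheffé's correction, it must grow with $M$. To control the family-wise error rate over all contrasts with exact $p$-values, it is necessary and sufficient to divide the level by $(\log M)^{1+o(1)}$ when $q=2$, and by $M^{\lfloor (q-1)/2\rfloor/2+o(1)}$ when $q\ge3$. The exponent comes from the upper bound theorem for convex polytopes. With three-cumulant matched $p$-values, the logarithm of the divisor is raised, up to constants, to the power $3/2$. No other procedure removes the loss: the signal-to-noise ratio needed to guarantee detection of a contrast is asymptotic to $\sqrt2\log\log M$ when $q=2$, and is of order $\log M$ when $q\ge3$. The lower bounds use very unequal variances and contrast coefficients.

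## 1 Introduction

Multivariate functional data (MFD), in which each subject contributes several curves, are now routinely compared across groups. A comparison seldom ends with one test. In the analysis of default probabilities by Zhu (2023), the mean curves of four regions are found to differ, and contrasts between regions are then tested one at a time. An analyst who has seen the curves may go on to unplanned contrasts, such as one region against a weighted average of others. This paper asks what that freedom costs.

Formally, consider $k$ independent samples of $p$-dimensional curves on $[0,1]$. The $i$-th sample has size $n_i$, mean function $\eta_i(t)$ and covariance function $\Gamma_i(s,t)$. Given a $q\times k$ matrix $G$ of rank $q$, the general linear hypothesis testing (GLHT) problem concerns
$$H_0:\ G[\eta_1(t),\ldots,\eta_k(t)]^\top=0\quad\text{for all }t.$$
Let $\mathcal A$ be the set of nonzero vectors in the row space of $G$, which we call contrasts. Then $H_0$ is the intersection of the hypotheses
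$$H_{0,a}:\ \sum_{i=1}^k a_i\eta_i(t)=0\quad\text{for all }t,\qquad a\in\mathcal A. \tag{1}$$
One-way multivariate analysis of variance for functional data (FMANOVA) is the case where $\mathcal A$ consists of the nonzero vectors with zero sum, so that $q=k-1$.

For homoscedastic scalar and vector data, Scheffé (1953) and Roy and Bose (1953) tested all of (1) simultaneously, at a cost determined by $p$ and $q$ in large samples. Fujimori and Tsukuda (2026) gave a Scheffé-type procedure for high-dimensional regression. For curves, integrated pointwise tests were studied by Zhang and Liang (2014) and Smaga and Zhang (2019). Zhu (2023) constructed one for the heteroscedastic GLHT problem for MFD, calibrated it by the three-cumulant (3-c) approximation of Zhang (2005), and left control of the family-wise error rate (FWER) for future work. The closest results on that question are the resampling procedures of Munko et al. (2023, 2024), which treat a prescribed finite list of hypotheses. Lin et al. (2023) treat pairwise comparisons. We know of no earlier upper or lower bound on the correction that Zhu's test needs over the whole family (1).

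Our results concern the Gaussian large-sample model on a grid of $M$ points, with $G$ and $p$ fixed, in the worst case over the covariances. Firstly, the family (1) behaves, up to powers of $\log N_M$, like $N_M$ independent tests, where
$$N_M=\begin{cases}\log M,&q=2,\\ M^{\ell/2},&q\ge3,\end{cases}\qquad \ell=\Big\lfloor\frac{q-1}2\Big\rfloor. \tag{2}$$
For one-way FMANOVA this reads as follows.

| Number of groups | 3 | 4 or 5 | 6 or 7 | 8 or 9 |
|---|---|---|---|---|
| $N_M$ | $\log M$ | $M^{1/2}$ | $M$ | $M^{3/2}$ |

Secondly, 3-c $p$-values need the much smaller level $\exp\{-\Theta((\log N_M)^{3/2})\}$. Thirdly, every procedure with FWER control needs a signal-to-noise ratio of order $\log N_M$, where a single prescribed contrast needs only a constant.

The cause is a particular feature of Zhu's statistic. Its error matrix depends on both the contrast and the time point, so changing the contrast changes which group dominates the statistic at each time.

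Section 2 states the main results, Section 3 constructs the example behind the lower bounds, and Section 4 concludes. The proofs are in the Appendix.

## 2 Main Results

### 2.1 Test Statistic

As in the numerical implementation of Zhu (2023), the curves are evaluated at $M$ grid points. Sums over $t$, and the hypotheses (1), refer to this grid. We use the following conditions.

- **C1.** The number $p$, the matrix $G$ of rank $q\ge2$, and error probabilities $\alpha,\beta>0$ with $\alpha+\beta<1$ are fixed.
- **C2.** The sample mean functions $\bar y_i=\eta_i+\bar x_i$ are independent and Gaussian, with known covariance functions $V_i=\Gamma_i/n_i$.
- **C3.** Every matrix $V_i(t,t)$ is positive definite.

The correlation across time is unrestricted. Positive constants $c,C$ depend only on the quantities in C1 and may change from line to line. We put $L=\lceil\log M\rceil$ and $h=\max(\ell,1)$.

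For $a\in\mathcal A$, write $\bar y_a=\sum_ia_i\bar y_i$ and $\Omega_a(t)=\sum_ia_i^2V_i(t,t)$. With known covariances, Zhu's statistic for $H_{0,a}$ is
$$T(a)=\frac1M\sum_t\bar y_a(t)^\top\Omega_a(t)^{-1}\bar y_a(t).$$
Let $T_0(a)$ and $\Delta(a)$ be the same expression with $\bar y_i$ replaced by $\bar x_i$ and by $\eta_i$, respectively. Then $T_0(a)$ is a chi-squared-type mixture. It has at most $pM$ positive coefficients $\lambda_1\ge\lambda_2\ge\cdots$, which sum to $p$. Its standard deviation $v(a)=(2\sum_r\lambda_r^2)^{1/2}$ therefore lies in $[M^{-1/2},2p]$.

Let $P(a)$ be the exact $p$-value of $T(a)$, computed from the law of $T_0(a)$. The 3-c $p$-value $\widetilde P(a)$ is computed instead from the law of $p+\beta_1(\chi_d^2-d)$, where
$$\beta_1=\frac{\sum_r\lambda_r^3}{\sum_r\lambda_r^2},\qquad d=\frac{(\sum_r\lambda_r^2)^3}{(\sum_r\lambda_r^3)^2}.$$
The FWER is the probability of rejecting at least one true hypothesis in (1). Since $T(a)=T_0(a)$ when $H_{0,a}$ holds, the FWER of these tests is largest under $H_0$.

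**Remark 1.** This model is the large-sample limit of the test with estimated covariances. Fix $M$ and the distributions of the curves, with finite second moments and C3, and let $n_i/n\to\tau_i\in(0,1)$, where $n=\sum_in_i\to\infty$. Zhu's adjustment coefficient is $1+O(1/n)$ uniformly in $a$. Under $H_0$, the statistic and its estimated cumulants are continuous functions of $a$, $\sqrt n\bar x_i$ and $n\widehat\Gamma_i/n_i$, and $a$ may be restricted to the unit sphere. The smallest of Zhu's $p$-values over $\mathcal A$ thus converges in distribution to $\min_a\widetilde P(a)$ with $V_i=\Gamma_i/\tau_i$.

### 2.2 The Multiplicity Correction

Let $u_M$ be the supremum of the levels $u$ such that rejecting $H_{0,a}$ whenever $P(a)\le u$ has FWER at most $\alpha$ for all covariance functions.

**Theorem 1.** *Under C1–C3, for all large $M$,*
$$N_M^{-1}(\log N_M)^{-C}\le u_M\le N_M^{-1}(\log N_M)^{C}.$$
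*Moreover, there are covariance functions, depending on $M$, for which the FWER at level $N_M^{-1}(\log N_M)^C$ tends to one.*

The last assertion concerns known covariances, so calibrating the smallest $p$-value to the true covariances does not improve the worst case. The growth disappears when the variance ratios are constant in time.

**Proposition 1.** *Assume C1–C3 and $V_i(t,t)=c_iW(t)$ for all $i$ and $t$, with constants $c_i>0$. Then the exact tests have FWER at most $\alpha$ at a level $u>0$ depending only on $k$ and $\alpha$.*

### 2.3 The Three-Cumulant Approximation

Define $\widetilde u_M$ as $u_M$, with $\widetilde P$ in place of $P$.

**Theorem 2.** *Under C1–C3, for all large $M$,*
$$c(\log N_M)^{3/2}\le\log(1/\widetilde u_M)\le C(\log N_M)^{3/2}.$$

**Remark 2.** For $q\ge3$, no level that is a fixed power of $1/M$ controls the FWER of the 3-c tests for all $M$ and all covariances. A single large coefficient can govern the far tail of $T_0(a)$ while having little influence on its first three cumulants.

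### 2.4 Minimax Power

The power formula of Zhu (2023, Theorem 2) is governed by the ratio
$$\rho(a)=\Delta(a)/v(a).$$
For one prescribed contrast, a sufficiently large constant ratio guarantees power $1-\beta$; see (A.7).

Let $r_M$ be the infimum of the numbers $r$ with the following property. For every choice of covariances there is a multiple test of (1), possibly randomized and dependent on those covariances, such that for all mean functions:

1. its FWER is at most $\alpha$;
2. each $H_{0,a}$ with $\rho(a)\ge r$ is rejected with probability at least $1-\beta$.

**Theorem 3.** *Under C1–C3, as $M\to\infty$,*
$$\big(\sqrt{2/h}-o(1)\big)\log N_M\le r_M\le\big(\sqrt2+o(1)\big)\log N_M.$$
*The upper bound is attained by the exact tests at level $N_M^{-1}(\log N_M)^{-C}$.*

Thus $r_M\sim\sqrt2\log\log M$ for $q=2$, and $r_M\sim(\log M)/\sqrt2$ for $q=3,4$. For $q\ge5$ the order is $\log M$, and the two constants differ by the factor $\sqrt\ell$. The iterated logarithm is analogous to the price of adaptation found by Spokoiny (1996).

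## 3 A Least Favourable Example

Relabel the groups so that the first $q$ columns of $G$ are linearly independent. Then $a_1,\ldots,a_q$ can be chosen freely, and the other coordinates of a contrast are fixed linear functions of them.

A *template* is a list of positive integers $m_1,m_2,\ldots$ with sum $m\le L^3$. Put $b=\lceil L^2\sqrt{2pM}\rceil$.

- If $q=2$, let $b_j=bL^{6(j-1)}$, and let $J$ be the largest integer with $2b_JL^3\le M$.
- If $q\ge3$, let $b_j=b$ and $J=\lfloor M/(hbL^3)\rfloor$.

For large $M$, in both cases,
$$N_M(\log N_M)^{-C}\le J^h\le N_M, \tag{3}$$
and the grid contains disjoint blocks $B_{s,j}$ of $b_jm$ points, for $s\le h$ and $j\le J$. Cut $B_{s,j}$ into runs of lengths $b_jm_1,b_jm_2,\ldots$.

Set $\bar x_i(t)=\sigma_i(t)\varepsilon_i(t)$. The entries of the vectors $\varepsilon_i(t)\in\mathbb R^p$ are independent standard normal variables, with one exception: the first entry of $\varepsilon_1(t)$ equals a single standard normal variable $\zeta_{s,j,r}$ throughout the $r$-th run of $B_{s,j}$.

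Let $R>1$ and $\sigma_1\equiv1$. Define the other scales, and contrasts $a(\mathbf j)$ indexed by $\mathbf j=(j_1,\ldots,j_h)\in\{1,\ldots,J\}^h$, as follows.

- If $q=2$, take $\sigma_2=R^{2j-1}$ on $B_{1,j}$, and $(a_1,a_2)=(1,R^{-2j_1})$.
- If $q\ge3$, take $\sigma_{2s}=R^{2j-1}$ and $\sigma_{2s+1}=R^{-2j-1}$ on $B_{s,j}$. Take $a_1=1$, $a_{2s}=R^{-2j_s}$ and $a_{2s+1}=R^{2j_s}$ for $s\le h$, and $a_q=0$ if $q$ is even.

All remaining values of $\sigma_i(t)$ are $R^{-2J-1}$. Condition C3 holds, since $V_i(t,t)=\sigma_i(t)^2I_p$.

Now let $R\to\infty$ with $M$ fixed. Every coefficient of $a(\mathbf j)$ is $O(R^{2J})$, so the remaining values contribute nothing in the limit. On $B_{s,j}$ we have $a_{2s}\sigma_{2s}=R^{2(j-j_s)-1}$ and, if $q\ge3$, $a_{2s+1}\sigma_{2s+1}=R^{2(j_s-j)-1}$. Hence one group $i$ dominates at each $t$, and the summand of $T_0$ tends to $\|\varepsilon_i(t)\|^2$.

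Among the blocks, group 1 dominates exactly on those with $j\le j_1$ when $q=2$, and exactly on the $B_{s,j_s}$ when $q\ge3$. Therefore, as quadratic forms in a fixed standard normal vector,
$$T_0(a(\mathbf j))\longrightarrow\frac{b_{j_1}}M\Big(\sum_{s=1}^h\sum_rm_r\zeta_{s,j_s,r}^2+E_{\mathbf j}\Big). \tag{4}$$
Here $E_{\mathbf j}$ is a chi-squared-type mixture independent of the displayed $\zeta$'s. It collects at most $pM$ terms with coefficient $1/b_{j_1}$ and, if $q=2$, the runs of the earlier blocks. Its squared coefficients sum to at most
$$pM/b^2+2L^{-12}m^2\le L^{-4}. \tag{5}$$

The $p$-values of these finitely many contrasts converge along with the quadratic forms. We may thus compute in the limit (4), and then choose a sufficiently large finite $R$ for each $M$.

## 4 Concluding Remarks

Zhu's test admits no Scheffé-type correction of its $p$-values that is valid for all covariances and all resolutions. In the Gaussian large-sample model, Theorems 1–3 give the size of the necessary correction, the extra cost of the 3-c approximation, and the unavoidable loss of power.

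These are worst-case results. The example uses very large variance ratios and very unequal contrast coefficients. Both are allowed in the GLHT problem, but they need not occur in a given data set. We have not determined the correction under a prescribed bound on the variance ratios, the constant in Theorem 3 for $q\ge5$, or the effect of estimating the covariances when $M$ and $n$ grow together.

## Appendix A Technical Proofs

Let $X=\sum_r\lambda_r(\zeta_r^2-1)$ be a finite sum with independent standard normal $\zeta_r$ and $\lambda_r\ge0$. By Laurent and Massart (2000, Lemma 1), for $x>0$,
$$\Pr\{X\ge2\|\lambda\|\sqrt x+2x\max_r\lambda_r\}\le e^{-x},\qquad\Pr\{X\le-2\|\lambda\|\sqrt x\}\le e^{-x}. \tag{A.1}$$
The proof uses only the moment generating function. The first bound thus also holds for $\beta_1(\chi_d^2-d)$ with real $d>0$, reading $\|\lambda\|^2=\beta_1^2d$ and $\max_r\lambda_r=\beta_1$. Splitting the coefficients by sign shows that any centred Gaussian quadratic form $Y$ satisfies
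$$\Pr\{|Y|>Cx\operatorname{sd}(Y)\}\le4e^{-x},\qquad x\ge1. \tag{A.2}$$

**Lemma 1.** *Suppose $\operatorname{sd}(X)\ge1$, and let $\psi(s)$ be the $\Phi(s)$-quantile of $X$. Then $\psi(s')-\psi(s)\ge(s'-s)/6$ for $s'\ge s\ge3$.*

*Proof.* Ehrhard's (1983) inequality says that $\Phi^{-1}$ of Gaussian measure is concave under Minkowski combinations of convex sets. Applied to the sublevel sets of $X$, it shows that $\psi$ is convex.

Let $X'$ be an independent copy of $X$. The fourth cumulant of $X$ is $48\sum_r\lambda_r^4\le12\operatorname{sd}(X)^4$, so $X-X'$ has kurtosis at most 9. The Paley–Zygmund inequality gives $\Pr(|X-X'|>1)\ge1/36>4\Phi(-3)$. Hence $\psi(3)-\psi(-3)>1$, and convexity finishes the proof. ∎

### A.1 Reduction to scalar weights

For the upper bounds we discard groups whose column of $G$ is zero, since they enter no statistic.

At each $t$, write $V_i(t,t)=\sum_{r=1}^pv_{ir}v_{ir}^\top$. Let $I$ be a set of $p-1$ pairs $(i,r)$ whose vectors are linearly independent. Call $e=(t,I)$ an *item*, and define $w_e\neq0$ by $w_e^\top x=\det[(v_{ir})_{(i,r)\in I},x]$. When $p=1$, the set $I$ is empty and $w_e=1$. There are at most $K=\binom{kp}{p-1}$ items at each $t$.

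Expanding $\det\{\Omega_a(t)+xx^\top\}$ by the Cauchy–Binet formula gives
$$\Omega_a(t)^{-1}=\sum_{e\text{ at }t}\gamma_e(a)w_ew_e^\top,\qquad\gamma_e(a)=\frac{\prod_{(i,r)\in I}a_i^2}{\det\Omega_a(t)}.$$
Put $\sigma_{ei}^2=w_e^\top V_i(t,t)w_e>0$ and $\xi_{ei}=w_e^\top\bar x_i(t)/\sigma_{ei}$. Then
$$T_0(a)=\frac1M\sum_{i,j}\sum_ef_a^{ij}(e)\xi_{ei}\xi_{ej},\qquad f_a^{ij}(e)=\gamma_e(a)a_ia_j\sigma_{ei}\sigma_{ej}. \tag{A.3}$$

For nonzero $y\in[0,\infty)^k$, define a function $\pi_i(y)$ on the items by
$$\pi_i(y)(e)=\frac{y_i\sigma_{ei}^2}{\sum_jy_j\sigma_{ej}^2}.$$
Write $a^2=(a_1^2,\ldots,a_k^2)$. Let $\kappa_i(e,e')$ be the correlation of $\xi_{ei}$ and $\xi_{e'i}$, and set
$$\|f\|_i^2=\frac1{M^2}\sum_{e,e'}f(e)f(e')\kappa_i(e,e')^2=\frac12\operatorname{Var}\Big\{\frac1M\sum_ef(e)\xi_{ei}^2\Big\}.$$
This seminorm is monotone on nonnegative functions, and $\|f\|_i\le M^{-1}\sum_e|f(e)|$.

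**Lemma 2.** *We have $|f_a^{ij}|\le\{\pi_i(a^2)\pi_j(a^2)\}^{1/2}$ and $\|\pi_i(a^2)\|_i\le Kv(a)$.*

*Proof.* Since $\gamma_ew_ew_e^\top\preceq\Omega_a^{-1}$, we have $\gamma_ew_e^\top\Omega_aw_e\le1$. This is the first claim, because $w_e^\top\Omega_aw_e=\sum_ja_j^2\sigma_{ej}^2$.

By Cauchy–Schwarz, $(w_e^\top x)^2\le(w_e^\top\Omega_aw_e)(x^\top\Omega_a^{-1}x)$. Thus
$$0\le\frac1M\sum_e\pi_i(a^2)(e)\xi_{ei}^2\le\frac KM\sum_ta_i^2\bar x_i(t)^\top\Omega_a(t)^{-1}\bar x_i(t).$$
Express each $\bar x_i$ as a linear image of its own standard normal vector. The right side is then $K$ times the $i$-th diagonal block of the quadratic form $T_0(a)$, whose matrix has Frobenius norm $v(a)/\sqrt2$. The Frobenius norm is monotone on positive semidefinite matrices, which gives the second claim. ∎

### A.2 Covering the contrasts

For $\mathcal B\subset\mathcal A$, let $\bar\pi_i=\sup_{a\in\mathcal B}\pi_i(a^2)$, the supremum being taken at each item separately. The next lemma is the main step. It is in the spirit of shallow cuttings (Matoušek 1992) and uses the dyadic boxes of range trees (Bentley 1980).

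**Lemma 3.** *Let $\delta\ge M^{-1/2}$. The set $\{a\in\mathcal A:v(a)\le2\delta\}$ is a union of at most $n_0$ sets $\mathcal B$, each satisfying $\max_i\|\bar\pi_i\|_i\le A\delta$. One can take $n_0=A=C$ if $q=2$, and $n_0=M^{\ell/2}L^C$, $A=L^C$ if $q\ge3$.*

*Proof. Step 1: reduction to $q$ coordinates.* Given $a$, scan the columns of $G$ in increasing order of $|a_j|$, and select each column that is independent of its predecessors. Every unselected column is a combination of earlier selected ones, with coefficients bounded in terms of $G$. Hence $|a_{j'}|\le|a_j|\le C|a_{j'}|$, where $j'$ is the last selected index not after $j$.

Let $\mathbb S$ be the probability simplex in $\mathbb R^q$. We have found a surjection $\iota:\{1,\ldots,k\}\to\{1,\ldots,q\}$ and a point $z\in\mathbb S$ such that, after rescaling $a$,
$$z_{\iota(j)}\le a_j^2\le Cz_{\iota(j)}\quad\text{for all }j.$$
At every item, $\pi_i(a^2)$ is then within a constant factor of
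$$\pi_i[z](e)=\frac{z_{\iota(i)}}{\langle c_e,z\rangle},\qquad c_{er}=\sum_{j:\,\iota(j)=r}\frac{\sigma_{ej}^2}{\sigma_{ei}^2}.$$
The vector $c_e$ depends on $i$. Its entries are positive, and $c_{e,\iota(i)}\ge1$.

There are boundedly many maps $\iota$, so fix one. By Lemma 2, it suffices to cover the compact set
$$\mathcal K=\{z\in\mathbb S:\max_i\|\pi_i[z]\|_i\le\delta_1\},\qquad\delta_1=C\delta.$$
We may assume that it is nonempty.

*Step 2: simplices.* The function $z\mapsto\pi_i[z](e)$ is a ratio of linear forms with positive denominator. On the convex hull of $z^1,\ldots,z^q$ it is therefore at most $\sum_r\pi_i[z^r](e)$. So it suffices to cover $\mathcal K$ by few simplices whose vertices have small seminorms. If $q=2$, the convex hull of $\mathcal K$ is a segment with endpoints in $\mathcal K$, and we are done.

*Step 3: a polytope with few facets.* Let $q\ge3$ and fix $i$. For each $r\le q$, rank the items by $c_{er}$. A *box* is a nonempty intersection of $q$ dyadic intervals of ranks, one from each ranking. With $H=(CL)^q$, each item lies in at most $H$ boxes. Also, any intersection of $q$ initial segments, one from each ranking, is a union of at most $H$ boxes.

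For a box $D$, put $c_{Dr}=\max_{e\in D}c_{er}$. Since $\pi_i[z]\ge1_D\,z_{\iota(i)}/\langle c_D,z\rangle$, every $z\in\mathcal K$ satisfies the linear inequality
$$\|1_D\|_i\,z_{\iota(i)}\le\delta_1\langle c_D,z\rangle. \tag{A.4}$$
If $\|1_D\|_i\le\delta_1$, this holds on all of $\mathbb S$. Any other box contains more than $\delta_1M$ items, so there are at most $HK/\delta_1\le CH\sqrt M$ such boxes.

For each of these boxes, and each $i$, add a number $\epsilon_D\in(0,\delta_1\min_rc_{Dr})$ to the right side of (A.4). Let $\mathcal P\subset\mathbb S$ be the polytope defined by the resulting inequalities. It contains $\mathcal K$, has dimension $q-1$, and has at most $CH\sqrt M$ facets. For generic $\epsilon_D$ it is simple. Every $z\in\mathcal P$ satisfies (A.4) with $2\delta_1$ in place of $\delta_1$, for all $i$ and all boxes.

*Step 4: the seminorms are small on $\mathcal P$.* Let $z\in\mathcal P$. If $z_{\iota(i)}=0$, then $\pi_i[z]=0$. Otherwise, for $0<\tau\le1$,
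$$\{e:\pi_i[z](e)\ge\tau\}\subset\{e:c_{er}z_r\le z_{\iota(i)}/\tau\text{ for all }r\}.$$
The right side is a union of at most $H$ boxes. Each of them has $\langle c_D,z\rangle\le qz_{\iota(i)}/\tau$, and hence $\|1_D\|_i\le2q\delta_1/\tau$. Summing over $\tau=1,\frac12,\frac14,\ldots$ with $\tau\ge1/M$, we have
$$\pi_i[z]\le\frac2M+\sum_\tau2\tau\,1\{\pi_i[z]\ge\tau\}.$$
It follows that $\|\pi_i[z]\|_i\le2K/M+CLH\delta_1\le L^C\delta$.

*Step 5: triangulation.* By the upper bound theorem (McMullen 1970), a polytope of dimension $q-1$ with $F$ facets has at most $CF^\ell$ vertices. The barycentric subdivision of the simple polytope $\mathcal P$ has $(q-1)!$ top-dimensional simplices per vertex. It thus covers $\mathcal K$ by at most $M^{\ell/2}L^C$ simplices with vertices in $\mathcal P$. Steps 2 and 4 complete the proof. ∎

### A.3 The error rate on one set of the cover

**Lemma 4.** *Suppose that $v(a)\ge\delta$ on $\mathcal B$, and that $\max_i\|\bar\pi_i\|_i\le A\delta$ with $A\ge2$. Let $u=e^{-x}$ with $x\ge20$. Then, under $H_0$,*
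$$\Pr\{P(a)\le u\text{ for some }a\in\mathcal B\}\le u(Ax)^C.$$

*Proof.* Put $X(a)=\{T_0(a)-p\}/\delta$, and equip $\mathcal B$ with the pseudometric $\operatorname{sd}\{X(a)-X(a')\}$.

*Step 1: nets.* Fix $i,j$, and let
$$F=(\bar\pi_i\bar\pi_j)^{1/2},\qquad\nu(e)=M^{-2}\sum_{e'}F(e')|\kappa_i(e,e')\kappa_j(e,e')|.$$
Cauchy–Schwarz gives $\|F\|_{L^1(\nu)}\le\|\bar\pi_i\|_i\|\bar\pi_j\|_j\le A^2\delta^2$. The covariance of $\xi_{ei}\xi_{ej}$ and $\xi_{e'i}\xi_{e'j}$ is $(1+1_{i=j})\kappa_i(e,e')\kappa_j(e,e')$. For $g=f_a^{ij}-f_{a'}^{ij}$, Lemma 2 gives $|g|\le2F$, so
$$\operatorname{Var}\Big\{\frac1M\sum_eg(e)\xi_{ei}\xi_{ej}\Big\}\le4\|g\|_{L^1(\nu)}. \tag{A.5}$$

Each inequality $f_a^{ij}(e)>s$ is a sign condition on a polynomial in $a$ of degree at most $2p$. Any $n'$ such polynomials have at most $(Cn')^k$ sign patterns (Warren 1968). Hence $\{f_a^{ij}:a\in\mathcal B\}$ is a VC-subgraph class of bounded index, with envelope $F$. For $0<\theta<1$, such a class is covered by $(C/\theta)^C$ balls of radius $\theta\|F\|_{L^1(\nu)}$ in $L^1(\nu)$ (van der Vaart and Wellner 1996, Theorem 2.6.7).

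Intersect these covers over $i,j$, and use (A.3) and (A.5). For every $0<\epsilon\le1$, we obtain an $\epsilon$-net of $\mathcal B$ with at most $(A/\epsilon)^C$ points.

*Step 2: chaining.* Take nets of radii $\epsilon_j=2^{-j}\epsilon$, $j\ge0$. Apply (A.2) and a union bound to all pairs from the $j$-th and $(j+1)$-st nets at distance at most $2\epsilon_j$. With probability at least $1-u$, simultaneously in $j$, all these increments of $X$ are at most $C\epsilon_j\{x+\log(A/\epsilon_j)\}$ in absolute value.

The variables $X(a)$ lie in a finite-dimensional space of polynomials, so the chains converge pointwise. Choose $\epsilon=(Ax)^{-C_1}$ with $C_1$ large, and sum over $j$. On an event $\mathcal G$ of probability at least $1-u$,
$$|X(a)-X(a_0)|\le1/x\quad\text{for all }a\in\mathcal B,$$
where $a_0$ is a nearest point to $a$ in the first net.

*Step 3: critical values.* Let $\psi_a$ be the function of Lemma 1 for $X(a)$, and put $s_u=\Phi^{-1}(1-u)$. Step 2 gives
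$$\Pr\{X(a_0)>\psi_a(s_u)+1/x\}\le2u,$$
so $\psi_{a_0}(s_{2u})\le\psi_a(s_u)+1/x$. On $\mathcal G$, the inequality $P(a)\le u$ therefore implies
$$X(a_0)\ge\psi_{a_0}(s_{2u})-2/x\ge\psi_{a_0}(s_{2u}-12/x).$$
The last step uses Lemma 1 and $s_{2u}-12/x\ge3$. For each $a_0$, this event has probability $1-\Phi(s_{2u}-12/x)\le Cu$, because $s_{2u}\le\sqrt{2x}$. A union bound over the first net finishes the proof. ∎

### A.4 Proofs of the main results

**Proof of Theorem 1.** Divide $\mathcal A$ into at most $CL$ sets on which $\delta\le v(a)\le2\delta$, with $\delta=2^jM^{-1/2}$ and $j\ge0$. By Lemmas 3 and 4, the FWER at level $u=e^{-x}\le e^{-20}$ is at most
$$CuLx^C\quad(q=2),\qquad\qquad uM^{\ell/2}(Lx)^C\quad(q\ge3).$$
For large $M$, both bounds are below $\alpha$ when $u=N_M^{-1}(\log N_M)^{-C_2}$ with $C_2$ sufficiently large. This proves the lower bound on $u_M$.

For the converse, use Section 3 with the one-term template $m_1=1$. By (5) and (A.1),
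$$\Pr\{|E_{\mathbf j}-\operatorname EE_{\mathbf j}|>1\}\le2e^{-L^2/4}.$$
Put $x_J=2\log J-2\log\log J$. Then $J\Pr(\chi_1^2\ge x_J)\to\infty$. Hence, with probability tending to one,
$$\max_{\mathbf j}|E_{\mathbf j}-\operatorname EE_{\mathbf j}|\le1,\qquad\max_j\zeta_{s,j,1}^2\ge x_J\quad\text{for every }s. \tag{A.6}$$
Let $j_s^*$ maximize $\zeta_{s,j,1}^2$, and write $\mathbf j^*=(j_1^*,\ldots,j_h^*)$. On the event (A.6), the limit (4) gives
$$P(a(\mathbf j^*))\le\Pr(\chi_h^2\ge hx_J-2)+2e^{-L^2/4}\le J^{-h}(\log J)^C.$$
Together with (3), this proves the remaining assertions. ∎

**Proof of Proposition 1.** The variables $T_0(a)-p$ lie in the span of the centred versions of $\sum_t\bar x_i(t)^\top W(t)^{-1}\bar x_j(t)$. This space has dimension at most $k^2$. If $(U_r)$ is an orthonormal basis of it, then with probability at least $1-\alpha$,
$$\sup_a\frac{T_0(a)-p}{v(a)}\le\Big(\sum_rU_r^2\Big)^{1/2}\le\frac k{\sqrt\alpha}.$$
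A standardized variable has median at least $-1$. By Lemma 1, the $\Phi(s)$-quantile of each ratio is thus at least $-1+(s-3)/6$ for $s\ge3$. Take $u=1-\Phi(10+6k/\sqrt\alpha)$. ∎

**Proof of Theorem 2.** For the lower bound, let $g=\lfloor\sqrt{\log J}\rfloor$, and take the template consisting of $m_1=g$ followed by $g^3$ ones. The event (A.6) still has probability tending to one. Define $\mathbf j^*$ as before.

The unit-weight terms in the selected blocks sum to a $\chi^2_{hg^3}$ variable independent of $\mathbf j^*$. It is within $g^2$ of its mean with probability tending to one. The bracket in (4) at $\mathbf j^*$ then exceeds the null mean for that contrast by at least
$$hg(x_J-1)-g^2-1\ge g^3.$$
By (5), the coefficients of the bracket satisfy $hg^3\le\sum\lambda_r^2\le3hg^3$ and $\sum\lambda_r^3\le3hg^3$. In these units, $\beta_1\le3$ and $\beta_1^2d\le3hg^3$. Now (A.1) gives $\widetilde P(a(\mathbf j^*))\le e^{-cg^3}$. By (3), $g^3\ge c(\log N_M)^{3/2}$, as required.

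For the upper bound, we first show that for real $d\ge1$ and $Z\ge1$,
$$\Pr(\chi_d^2\ge d+Z\sqrt{2d})\ge\exp\{-C\min(Z^2,Z\sqrt d)\}.$$
By Stirling's formula, the density of $\chi_d^2/d-1$ at $s>0$ is at least $c\sqrt d\,(1+s)^{-1}\exp\{-d\min(s,s^2)/2\}$. Integrating over $[s_0,2s_0]$, with $s_0=Z\sqrt{2/d}$, proves the claim.

Let $e^{-x}$ be the valid level found in Theorem 1, so that $x\sim\log N_M$. Fix $a$ and put $\theta=\lambda_1/\|\lambda\|$. Then $1\le d\le\theta^{-6}$. If $P(a)>e^{-x}$, then (A.1) gives
$$\{T(a)-p\}/v(a)\le Z:=\sqrt{2x}+\sqrt2\,\theta x.$$
If $\theta\le x^{-1/4}$, then $Z^2\le9x^{3/2}$. Otherwise $Z\le3\theta x$, so $Z\sqrt d\le3x/\theta^2\le3x^{3/2}$. In both cases $\widetilde P(a)>\exp(-Cx^{3/2})$. Every rejection by a 3-c test at that level is therefore a rejection by the exact test at level $e^{-x}$. ∎

**Proof of Theorem 3.** Write $T(a)=T_0(a)+2S+\Delta(a)$. The term $S$ is centred normal, is uncorrelated with $T_0(a)$, and has variance at most $\lambda_1\Delta(a)\le v(a)\Delta(a)$. By Chebyshev's inequality, with probability at least $1-\beta$,
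$$\frac{T(a)-p}{v(a)}\ge\rho(a)-\sqrt{\frac{1+4\rho(a)}\beta}. \tag{A.7}$$
By (A.1), the exact test at level $e^{-x}$ rejects when the left side is at least $\sqrt{2x}+\sqrt2x$. The valid level of Theorem 1 has $x\sim\log N_M$, which gives the upper bound.

For the lower bound we combine Section 3, with the one-term template, and the classical prior for detecting one elevated normal mean (Ingster 1997). Fix $0<\epsilon<1$ and put $\mu^2=2(1-\epsilon)\log J$. Under alternative $\mathbf j$, the first component of $\eta_1$ equals $\mu$ on $\bigcup_sB_{s,j_s}$, and all other mean values are zero. By (3)–(5), for $R$ sufficiently large, uniformly in $\mathbf j$,
$$\rho(a(\mathbf j))=\frac{h\mu^2}{\sqrt{2h}}\{1+o(1)\}=\sqrt{2/h}\,(1-\epsilon)\log N_M\,\{1+o(1)\}. \tag{A.8}$$

The uniform mixture of these alternatives has likelihood ratio $\prod_s\Lambda_s$ with respect to zero means, whatever the value of $R$, where
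$$\Lambda_s=\frac1J\sum_{j=1}^J\exp(\mu\zeta_{s,j,1}-\mu^2/2).$$
The inequality of von Bahr and Esseen (1965) bounds the $(1+\epsilon)$-th absolute moment of a sum of independent centred variables by twice the sum of their moments. It gives
$$\operatorname E|\Lambda_s-1|^{1+\epsilon}\le CJ^{-\epsilon}e^{\epsilon(1+\epsilon)\mu^2/2}=CJ^{-\epsilon^3}\to0.$$
The $\Lambda_s$ are independent with mean one, so the total variation distance between the mixture and the null law tends to zero.

Consider the event that a multiple test rejects at least one $H_{0,a(\mathbf j)}$. FWER control bounds its probability by $\alpha$ under zero means, and hence by $\alpha+o(1)<1-\beta$ under the mixture. For some $\mathbf j$, the test therefore rejects $H_{0,a(\mathbf j)}$ with probability below $1-\beta$ under alternative $\mathbf j$. Use (A.8) and let $\epsilon\downarrow0$. ∎
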